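# Jackknife Peer Truth Serum: Polynomial Identities Characterize Optimal-Rate Elicitation of Bounded Personal Data from Many Hidden Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Personal data has no second observer. Goel and Faltings proposed to reward it by finding likely peers among the reports themselves. We ask what the center must know about the agents' beliefs for any such scheme to work. In our model, an infinite population is split into $K$ hidden clusters of equal size, whose parameters are independent draws from an unknown prior. Records have a bounded range and smooth positive densities. The center learns the cluster parameters, but not the memberships.

With bounded Lipschitz rewards, the incentive to be truthful is at most of order $K^{-1/2}$, even if the prior is known. For an arbitrary closed family of priors, we prove that this order is attainable if and only if the polynomial identities satisfied by the family separate the records. Otherwise the incentive is $O(1/K)$, and if there is no nontrivial identity, every truthful scheme ignores the report. Under separation, a new scheme, the Jackknife Peer Truth Serum, is exactly and strictly truthful for all large $K$ and attains the optimal order. A reweighted version attains the asymptotically optimal ratio of incentive to reward risk at every prior simultaneously.

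## 1 Introduction

Many useful data, such as body measurements or readings from a home, can be observed only by their owner. A center that buys them cannot check them, and cannot ask a second agent to repeat the measurement. Peer consistency schemes that rely on a shared task therefore do not apply.

Goel and Faltings [2019] suggested a way around this. Agents fall into unknown clusters with similar characteristics, and a record with several attributes indicates its owner's cluster. Their Personalized Peer Truth Serum (PPTS) estimates the clusters from the reports and rewards values that are more common in the agent's cluster than in the population.

This raises a basic difficulty. An agent who chooses her report also chooses her peers. The reward then depends only on her report and on the population as a whole. Her measurement shifts her belief about that population slightly, but a different prior would shift it too. The center must tell these two effects apart without knowing the prior.

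We identify the knowledge that lets it do so. It consists of *polynomial identities*, which are statistics of finitely many clusters that have mean zero under every prior the center considers possible. The statement that a third central moment vanishes is an example. Our contributions, for the model of Section 3, are as follows.

- **A characterization.** For every closed family of priors, bounded Lipschitz rewards can give incentives of the optimal order $K^{-1/2}$ exactly when the family's identities separate the records (Theorem 1).
- **A general mechanism.** The Jackknife Peer Truth Serum (JPTS) turns separating identities into a scheme that asks only for the record and is exactly and strictly truthful for large $K$. Its heuristic equilibria pay zero (Theorems 1 and 4).
- **The sharp constant.** We bound the incentive that any truthful scheme can give per unit of reward risk. For separating families, JPTS attains the bound as $K\to\infty$ (Theorems 2 and 3).
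- **A limit on clustering.** With clusters of equal size, perfect recovery of their parameters is of no use if the prior is known only up to a small relative error (Theorem 5).

Weak structural knowledge can be enough. For truncated Gaussian clusters of known variance whose means have nondegenerate covariance, it suffices to know that the means of each attribute are distributed symmetrically about some unknown point.

## 2 Related Work

Peer prediction [Miller *et al.*, 2005] and its extension to datasets [Chen *et al.*, 2020] use a known prior. The Bayesian Truth Serum [Prelec, 2004] asks for predictions instead. If only signals are reported, some restriction on beliefs is necessary [Radanovic and Faltings, 2013]. Detail-free schemes typically rely on knowing which agents share a task or a location [Radanovic and Faltings, 2015; Shnayder *et al.*, 2016; Kong, 2020]. So does the recent sample complexity theory of Aznag *et al.* [2026]. Richardson and Faltings [2023] treat continuous data using a public prior and conditions on belief updates.

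For finite report spaces, Frongillo and Witkowski [2017] characterize truthful single-task mechanisms by power diagrams. Zheng *et al.* [2021] extend this approach to multi-task scoring mechanisms. We treat continuous multi-attribute records with hidden peers, and obtain an explicit mechanism together with the optimal strength of incentives.

The closest methods are in robust mechanism design. Ollár and Penta [2024] relate incentive compatibility under belief restrictions to moment conditions through a first-order approach. Our necessity proof starts from the same idea. Theorem 5 is in the spirit of the impossibility of locally robust implementation [Jehiel *et al.*, 2012].

Our space of influence functions is modeled on the theory of overidentification [Chen and Santos, 2018], and our optimal weights follow Hansen [1982]. The deletion of observations comes from the jackknife [Quenouille, 1956]. Multiplying two independent unbiased estimates is a device also used by Kong [2020].

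## 3 Settings

Each agent in an infinite population measures a record $x\in\mathcal X$ and sends a report $y\in\mathcal X$. The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior. Agents maximize their expected reward and may misreport all attributes at once.

### 3.1 Belief Model

There are $K$ clusters of equal size. Cluster $k$ has a local factor $L_k$ in a compact metric space $\Lambda$. An agent belongs to a uniformly random cluster $k$, and her record has density $p(x|L_k)$. We assume that $p>0$ and that $p$ and $\nabla_xp$ are jointly continuous. Gaussians truncated to $\mathcal X$, with means and positive variances in a compact set, are an example.

The factors $L=(L_1,\dots,L_K)$ are independent draws from a prior $G$. The center knows only a nonempty family $\mathcal G$ that contains $G$. For a positive measure $\nu$ on $\Lambda$, write

$$p_\nu(x)=\int p(x|\ell)\,d\nu(\ell),\qquad r^\nu_x(\ell)=\frac{p(x|\ell)}{p_\nu(x)}.$$

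Thus $r_x^G$ is the ratio of posterior to prior for the agent's own factor. Let $\hat G$ be the empirical distribution of $L$. The population density is $P=p_{\hat G}$.

Like Goel and Faltings, we assume that clustering recovers the unordered list of factors from truthful reports. A single report does not affect this list. A *mechanism* is a bounded measurable reward $S(y)=S(y;L)$ that is symmetric and continuous in $L$. If the others are truthful, an agent who measures $x$ and reports $y$ expects to lose

$$D_G(x,y)=\frac{\mathbb E_G\big[P(x)\,(S(x)-S(y))\big]}{p_G(x)}. \tag{1}$$

The mechanism is *truthful* if $D_G(x,y)\ge0$ for all $G\in\mathcal G$ and all $x,y$. It is *strictly truthful* if the inequality is strict whenever $x\ne y$. These guarantees extend to agents who hold different priors in $\mathcal G$, or mixtures of them. Since $D_G$ is weakly continuous in $G$, we take $\mathcal G$ to be weakly closed.

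A mechanism is *normalized* if it takes values in $[0,1]$ and is 1-Lipschitz in $y$. The best available incentive is

$$\gamma_K(\mathcal G)=\sup_{S\text{ normalized}}\ \inf_{G\in\mathcal G,\ x\ne y}\frac{D_G(x,y)}{|x-y|^2}.$$

Our negative results also hold for finitely many agents with independently drawn cluster memberships. Indeed, averaging a bounded reward over the other agents' records, given $L$, yields a mechanism as defined above.

### 3.2 Identities

**Definition 1.** *An identity of degree $m$ is a continuous symmetric function $f$ on $\Lambda^m$ such that $F(\nu)=\int f\,d\nu^m$ vanishes for all $\nu\in\mathcal G$. It is trivial if $f$ vanishes on $(\operatorname{supp}G)^m$ for every $G\in\mathcal G$. Its influence function at a probability measure $\nu$ is*

$$\dot f_\nu(\ell)=m\int f(\ell,\cdot)\,d\nu^{m-1}.$$

Averaging $f$ over the $m$-subsets of a longer list raises its degree and leaves $\dot f_G$ unchanged for $G\in\mathcal G$. We can therefore stack finitely many identities into one vector identity.

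Throughout, $\|\cdot\|$ is the $L^2$ norm under $G$ or $G^K$. Let $N_G\subset L^2(G)$ be the closed span of the influence functions of all identities. Its elements have mean zero. Let $\Pi_G$ be the orthogonal projection onto $N_G$.

**Definition 2.** *The visible distance between two records is*

$$\delta_G(x,y)=\|\Pi_G(r^G_x-r^G_y)\|.$$

*The family $\mathcal G$ is separating if there is $c>0$ such that $\delta_G(x,y)\ge c|x-y|$ for all $G\in\mathcal G$ and all $x,y$.*

The visible distance measures the part of the difference between two posteriors that the center's identities can detect.

## 4 Mechanism (JPTS)

The center chooses a vector identity $f:\Lambda^m\to\mathbb R^s$, with $2m<K$. It also chooses a weight $W$, which is a continuous map from probability measures on $\Lambda$ to positive semidefinite $s\times s$ matrices.

For disjoint sets $A,B$ of $m$ clusters each, let $R$ be the set of remaining clusters and $\hat G_R$ their empirical distribution. The reward for reporting $y$ is

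$$S(y)=\frac{K^{3/2}}2\ \operatorname*{avg}_{A,B}\ \Big[f(L_A)^\top W(\hat G_R)f(L_B)\Big]\,\log\frac{\sum_{k=1}^Kp(y|L_k)}{\sum_{k\in R}p(y|L_k)}. \tag{2}$$

The logarithm measures how much the clusters in $A\cup B$ add to the likelihood of the report. The bracket is positive when $A$ and $B$ depart from the identity in the same direction. No agent is assigned to a cluster.

**Example.** Suppose that the factors are real numbers known to have mean zero. Take $f(\ell)=\ell$ and $W=1$. Let $L=(-1,1,2)$, and let the three densities at the report be $0.1$, $0.3$ and $0.2$. The reward is

$$\frac{3^{3/2}}{2}\cdot\frac{-\log3-2\log2+2\log6}{3}\approx0.95.$$

The *normalized JPTS* subtracts $\min_yS(y;L)$ from (2) and divides by a constant. It pays nothing if the distribution of reports is not a mixture allowed by the model.

## 5 Theoretical Properties

All results assume the model of Section 3. The theorems are proved in the appendix.

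**Theorem 1.** *Let $\mathcal G$ be any closed family of priors.*

*(a) If $\mathcal G$ is separating, then $\gamma_K(\mathcal G)=\Theta(K^{-1/2})$ as $K\to\infty$. For all sufficiently large $K$, a normalized JPTS is strictly truthful and attains this order.*

*(b) If $\mathcal G$ is not separating, then $\gamma_K(\mathcal G)=O(1/K)$.*

*(c) If every identity of $\mathcal G$ is trivial, then for every $K$, every truthful mechanism and every $G\in\mathcal G$, the reward does not depend on the report when $L\in(\operatorname{supp}G)^K$.*

The difficulty in (a) is exactness. The loss from a small lie is quadratic, so an error of first order in $|x-y|$, however small, would make some lie profitable. In (2), the bracket has mean zero given everything outside $A$, and also given everything outside $B$. This cancels all first-order terms exactly.

The next theorem shows that the visible distance limits every mechanism.

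**Theorem 2.** *There is a constant $C$, depending only on $p$ and $\mathcal X$, such that for every $K$, every truthful mechanism, every $G\in\mathcal G$ and all $x,y$,*

$$D_G(x,y)+D_G(y,x)\le\frac{\delta_G(x,y)}{\sqrt K}\,\|S(x)-S(y)\|+\frac{C\sigma|x-y|}{K}.$$

*Here $\sigma$ is the supremum of $\|S(z)-S(y)\|$ over the segment from $y$ to $x$.*

The proof extracts an identity of degree $K$ from the mechanism itself. Identities are thus present in every truthful scheme that responds to reports.

The norm $\|S(x)-S(y)\|$ is the reward risk attached to the choice between two reports. As long as $\sigma$ is of the same order as this risk, the two-way loss per unit of risk is at most $(\delta_G(x,y)+o(1))/\sqrt K$. This constant is attained.

**Theorem 3.** *If $\mathcal G$ is separating, there are JPTS mechanisms $S_K$, strictly truthful for all large $K$, such that for every $G\in\mathcal G$ and all $x,y$,*

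$$\sqrt K\,D_G(x,y)\to\tfrac12\delta_G(x,y)^2,\qquad\|S_K(x)-S_K(y)\|\to\delta_G(x,y).$$

*The norms $\|S_K(x)-S_K(y)\|$ are bounded uniformly in $K,G,x,y$.*

A center that knows $G$ has visible distance $\|r_x^G-r_y^G\|$. The asymptotic cost of knowing only $\mathcal G$ is therefore exactly the projection $\Pi_G$.

In a *heuristic* strategy profile, all agents report without measuring. They may coordinate on an invented cluster structure.

**Theorem 4.** *Under the normalized JPTS of Theorem 1(a), every heuristic equilibrium pays zero. In the truthful equilibrium, every record earns a strictly positive expected reward.*

## 6 Clusters without Identities

Can accurate clustering, together with a good estimate of the prior, replace an identity? Fix a prior $G_0$ and $\eta>0$. Let $\mathcal N$ be the set of priors whose density with respect to $G_0$ lies in $[1-\eta,1+\eta]$.

**Theorem 5.** *Let $S$ be a bounded measurable symmetric reward, not necessarily continuous in $L$. Fix any $K$ and any records $x,y$.*

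*(a) If $S$ is truthful on $\mathcal N$, then $S(x)=S(y)$ almost surely under $G_0$.*

*(b) If $S$ takes values in $[0,1]$, whether or not it is truthful, then some $G\in\mathcal N$ has*

$$\min\{D_G(x,y),D_G(y,x)\}\le\frac1{e^{cK}-1},$$

*where $c>0$ depends only on $p$ and $\eta$.*

The proof uses only the segment between $x$ and $y$. It therefore also applies to untruncated Gaussians with parameters in a compact set, and to rewards that are bounded on bounded sets of reports. PPTS with correctly estimated cluster parameters is such a reward, and it does depend on the report. With clusters of equal size, its incentive guarantee thus needs a restriction on beliefs in addition to correct clustering.

## 7 Evaluation on Belief Families

We apply the criterion to truncated Gaussian clusters. Here $\Lambda\subset\mathbb R^d$ and $p(x|\ell)\propto e^{-|x-\ell|^2/2}$ on $\mathcal X$.

Let $\mu(x)$ be the posterior mean of the agent's own factor. Its Jacobian is the posterior covariance. This is at least $(\min p/\max p)\operatorname{Cov}(G)$, because $r_x^G\ge\min p/\max p$. So if $\operatorname{Cov}(G)\succeq\lambda I$ for a fixed $\lambda>0$, then

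$$|\mu(x)-\mu(y)|\ge c_0|x-y|,\qquad c_0=\lambda\min p/\max p. \tag{3}$$

### 7.1 Symmetry about an Unknown Point

**Corollary 1.** *The family of priors on $\Lambda$ with covariance at least $\lambda I$, and with each coordinate symmetric about its mean, is separating.*

*Proof.* Let $\xi_j$ be the centered $j$th coordinate, and let $q\ge3$ be odd. The symmetrization of $\prod_{i=1}^q(\ell_{0j}-\ell_{ij})$ has mean $\mathbb E\xi_j^q=0$, so it is an identity. Its influence function is a nonzero multiple of

$$\psi_j=\xi_j-\frac{\xi_j^q}{q\,\mathbb E\xi_j^{q-1}}.$$

Put $h=r_x^G-r_y^G$, so that $|h|\le C|x-y|$. Then

$$\big|\mathbb E[\psi_jh]-(\mu_j(x)-\mu_j(y))\big|\le C\operatorname{diam}(\Lambda)\,|x-y|/q.$$

Fix $q$ large. By (3), some $j$ has $|\mathbb E[\psi_jh]|\ge c_0|x-y|/(2\sqrt d)$. The norm $\|\psi_j\|$ is uniformly bounded, since $\mathbb E\xi_j^{q-1}\ge\lambda^{(q-1)/2}$. Finally, $\delta_G(x,y)\ge|\mathbb E[\psi_jh]|/\|\psi_j\|$. ∎

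This uses $d$ identities. Fewer can never suffice, because separation embeds $\mathcal X$ into their span by a bi-Lipschitz map.

### 7.2 Clusters of Different Sizes

Let a factor be a pair $(w,\theta)$ of a size $w\in[1,2]$ and a mean $\theta$, both learned by the center. An agent belongs to cluster $k$ with probability proportional to $w_k$.

Replace $p(x|\theta)$ by $w\,p(x|\theta)$, and $S$ by $S/\bar w$, where $\bar w$ is the average size. Then (1) gives the true loss up to a positive factor between 1 and 2. The proof of Theorem 1 never uses $\int p\,dx=1$, so the theorem still applies.

**Corollary 2.** *The family of priors under which $w$ and $\theta$ are independent, with $\operatorname{Var}w\ge\lambda$ and $\operatorname{Cov}\theta\succeq\lambda I$, is separating.*

*Proof.* The identity $\operatorname{Cov}(w,\theta)=0$ has the bounded influence function $(w-\mathbb Ew)(\theta-\mathbb E\theta)$. Its inner product with $r_x^G-r_y^G$ is $(\operatorname{Var}w/\mathbb Ew)(\mu(x)-\mu(y))$, where $\mu$ is the posterior mean of $\theta$. Apply (3). ∎

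### 7.3 One Unknown Parameter

The preceding families can be infinite-dimensional. A far smaller family can fail, because the criterion is algebraic.

**Corollary 3.** *Let clusters have equal size, $d=1$, $\Lambda=\{0,1,2\}$ and $0<\beta<1/2$. Let $\mathcal G$ consist of the priors proportional to $(1,t,t^\beta)$ for $t\in[1,2]$. If $\beta$ is rational, $\mathcal G$ is separating. If $\beta$ is irrational, every truthful mechanism ignores the report.*

*Proof.* Identities correspond to homogeneous polynomials in the three probabilities $g_0,g_1,g_2$. For irrational $\beta$, the functions $t^{i+\beta j}$ are linearly independent, so every identity is zero and Theorem 1(c) applies.

For $\beta=a/b$, use $g_2^b-g_1^ag_0^{b-a}$. Its influence function is a positive multiple of $(\beta-1,-\beta/t,t^{-\beta})$, which is strictly increasing in $\ell$. The derivative in $x$ of its posterior mean is its posterior covariance with $\ell$. This is positive, and bounded below by compactness. ∎

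## 8 Conclusions

When peers are hidden, incentives for personal data come from the polynomial identities that the center knows about the prior. In our model, these identities determine whether the optimal rate is attainable. When it is, they also determine the best ratio of incentive to risk, and JPTS attains both.

The positive results assume an infinite population, bounded records and sufficiently many clusters. We have not determined the exact order of $\gamma_K$ for non-separating families with nontrivial identities. We have also not ranked the equilibria in which agents measure their records and then jointly distort them.

## Appendix: Proofs

Constants $C$ may change from line to line. They never depend on $K,G,L,x$ or $y$. We write $|\cdot|$ for Euclidean and operator norms.

### A.1 Standard Facts

**(F1) Envelope theorem** [Milgrom and Segal, 2002]. Suppose that $v(u,t)$ on $[0,1]^2$ is continuously differentiable in $t$, with uniformly bounded derivative $v_2$. If $v(t,t)=\max_uv(u,t)$ for all $t$, then $v(t,t)=v(0,0)+\int_0^tv_2(u,u)\,du$.

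**(F2) Uniform law of large numbers.** Let $\Psi$ be a weakly continuous map from probability measures on $\Lambda$ to a normed space. Then $\Psi(\hat G)-\Psi(G)\to0$ in every $L^q$ with $q<\infty$, uniformly in $G$.

To see this, metrize the weak topology by $\sum_{i\ge1}2^{-i}|\int g_i\,d(\nu-\nu')|$, with $(g_i)$ dense in the unit ball of $C(\Lambda)$. The expected distance from $\hat G$ to $G$ is at most $K^{-1/2}$. The domain is compact, so $\Psi$ is bounded and uniformly continuous.

**(F3) Polynomial statistics.** For a fixed vector identity, uniformly in $G\in\mathcal G$,

$$\mathbb E|\sqrt KF(\hat G)|^4\le C,\qquad\Big\|\sqrt KF(\hat G)-K^{-1/2}\sum_k\dot f_G(L_k)\Big\|\le CK^{-1/2}.$$

Indeed, $F(\hat G)$ is within $C/K$ of the corresponding U-statistic, which has mean zero. Changing one factor moves it by at most $C/K$. The two bounds follow from the bounded differences inequality [McDiarmid, 1989] and the projection of a U-statistic [Hoeffding, 1948], respectively.

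### A.2 Proof of Theorem 2 and Theorem 1(b), (c)

**The identity inside a mechanism.** Let $S$ be truthful, and fix $x,y$. For $t\in[0,1]$, put

$$z_t=y+t(x-y),\qquad S_t=S(z_t)-S(y),\qquad P_t=P(z_t).$$

Primes denote derivatives in $t$. For every prior in $\mathcal G$, truthfulness says that $u=t$ maximizes $\mathbb E[P_tS_u]$. By (F1),

$$Z_t=P_tS_t-\int_0^tP'_uS_u\,du \tag{4}$$

has mean zero under every prior in $\mathcal G$. It is symmetric in $L$, and continuous by dominated convergence. So $Z_t$ is an identity of degree $K$.

**Theorem 1(c).** If all identities are trivial, then $Z_t(L)=0$ for all $t$ and all $L\in(\operatorname{supp}G)^K$. Hence $|S_t|\le C\int_0^t|S_u|\,du$. Gronwall's inequality gives $S_1=0$.

**Theorem 2.** Fix $G\in\mathcal G$. Put

$$h=r_x^G-r_y^G,\qquad\tau=h-\Pi_Gh,\qquad T=\frac1K\sum_k\tau(L_k),\qquad g(t)=\mathbb E[S_tT].$$

Both $\Pi_Gh$ and $\tau$ have mean zero, and $\|\tau\|\le\|h\|\le C|x-y|$. By (1) and Cauchy–Schwarz,

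$$D_G(x,y)+D_G(y,x)=\mathbb E\Big[S_1\cdot\frac1K\sum_kh(L_k)\Big]\le\frac{\|S_1\|\,\delta_G(x,y)}{\sqrt K}+g(1). \tag{5}$$

It remains to bound $g(1)$. The influence function of $Z_t$ lies in $N_G$, and $\tau\perp N_G$. Therefore $\mathbb E[Z_tT]=\mathbb E[Z_t\tau(L_1)]=0$. With $p_t=p_G(z_t)$, this reads

$$p_tg(t)-\int_0^tp'_ug(u)\,du=-\mathbb E[S_t(P_t-p_t)T]+\int_0^t\mathbb E[S_u(P'_u-p'_u)T]\,du. \tag{6}$$

For any bounded function $\xi$ with mean zero, independence gives

$$\mathbb E\Big[\Big(\sum_k\xi(L_k)\Big)^2\Big(\sum_k\tau(L_k)\Big)^2\Big]=K\,\mathbb E[\xi^2\tau^2]+K(K-1)\big(\|\xi\|^2\|\tau\|^2+2(\mathbb E[\xi\tau])^2\big).$$

This is at most $3K^2\sup|\xi|^2\,\|\tau\|^2$. It follows that $(P_t-p_t)T$ and $(P'_t-p'_t)T$ have norm at most $C\|\tau\|/K$.

Since $\|S_u\|\le\sigma$, the right side of (6) is at most $C\sigma\|\tau\|/K$ in absolute value. Also, $p_t$ is bounded below and $p'_t$ is bounded. Gronwall's inequality gives $|g(1)|\le C\sigma|x-y|/K$. Substituting in (5) proves Theorem 2.

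**Theorem 1(b).** For a normalized mechanism, both $\|S_1\|$ and $\sigma$ are at most $|x-y|$. Hence

$$\gamma_K(\mathcal G)\le\frac{c_*}{2\sqrt K}+\frac CK,\qquad c_*=\inf_{G\in\mathcal G,\ x\ne y}\frac{\delta_G(x,y)}{|x-y|}.$$

The constant $c_*$ is finite, and it is zero if $\mathcal G$ is not separating. This proves (b) and the upper bound in (a). ∎

### A.3 Three Lemmas

For a vector identity $f$, define

$$\Phi_\nu(x)=\int\dot f_\nu\,r^\nu_x\,d\nu,\qquad\Delta=\Phi_G(x)-\Phi_G(y).$$

**Lemma 1 (finitely many identities suffice).** *If $\mathcal G$ is separating, there are a vector identity and $c_1>0$ such that $|\Delta|\ge c_1|x-y|$ for all $G\in\mathcal G$ and all $x,y$.*

*Proof.* Let $E$ be the closure of the set of triples $(x,y,(x-y)/|x-y|)$ with $x\ne y$. On the compact set $\mathcal G\times E$, define the continuous $C(\Lambda)$-valued map

$$H(G,x,y,e)=\int_0^1e\cdot\nabla_zr_z^G\Big|_{z=y+t(x-y)}\,dt.$$

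For $x\ne y$, it equals $(r_x^G-r_y^G)/|x-y|$. For each fixed $G$, separation and continuity give $\|\Pi_GH\|\ge c$ on all of $E$.

So at each point of $\mathcal G\times E$, some identity has $\int\dot f_GH\,dG\ne0$. For a fixed identity, this integral is continuous on $\mathcal G\times E$. By compactness, there are finitely many identities whose integrals have no common zero. The sum of their squares has a positive minimum. Stack these identities. ∎

In the next two lemmas, $f$ is fixed and $S$ is given by (2). The weight may depend on $K$, but satisfies $|W|\le b$ for a fixed $b$.

**Lemma 2 (loss).** *There is a sequence $\varepsilon_K\to0$ such that for all $G\in\mathcal G$ and all $x,y$,*

$$\Big|2\sqrt K\,D_G(x,y)-\Delta^\top\mathbb E[W(\hat G_R)]\,\Delta\Big|\le\varepsilon_K|x-y|^2.$$

*Proof.* All pairs $A,B$ contribute equally to (1), so fix one. Put $J=f(L_A)^\top W(\hat G_R)f(L_B)$. The blocks $L_A,L_B,L_R$ are independent, and $f$ has mean zero. Therefore

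$$\mathbb E[JY]=0\quad\text{for bounded }Y\text{ depending only on }(L_A,L_R)\text{, or only on }(L_B,L_R). \tag{7}$$

The product $P(x)\log\big(K^{-1}\sum_{k\in R}p(y|L_k)\big)$ is a sum of two such variables. The same holds with $x$ in place of $y$. So the denominators in (2) drop out of (1), leaving

$$p_G(x)D_G(x,y)=\tfrac12K^{3/2}\,\mathbb E\big[J\,\phi(P(x),P(y))\big],\qquad\phi(u,v)=u\log(u/v). \tag{8}$$

For a set $I$ of clusters, let $a_I=K^{-1}\sum_{k\in I}\big(p(x|L_k),p(y|L_k)\big)$. By (7), we may replace $\phi(P(x),P(y))$ in (8) by

$$\phi(a_R+a_A+a_B)-\phi(a_R+a_A)-\phi(a_R+a_B)+\phi(a_R). \tag{9}$$

The Hessian of $\phi$ at $(u,v)$, applied to vectors $a$ and $a'$, is

$$u\Big(\frac{a_1}u-\frac{a_2}v\Big)\Big(\frac{a'_1}u-\frac{a'_2}v\Big).$$

For $t,t'\in[0,1]$, let the measure $\nu$ put mass $1/K$, $t/K$ and $t'/K$ on each factor in $R$, $A$ and $B$, respectively. Write $h_\nu=r_x^\nu-r_y^\nu$ and $h_\nu(I)=\sum_{k\in I}h_\nu(L_k)$. Then (9) equals

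$$K^{-2}\int_0^1\!\!\int_0^1p_\nu(x)\,h_\nu(A)\,h_\nu(B)\,dt\,dt'. \tag{10}$$

Put $\rho=\|P-p_G\|_{C^1(\mathcal X)}+1/K$. The function $p_\nu$ is bounded below by $\min p/(2m+1)$, and it is within $C\rho$ of $p_G$ in $C^1(\mathcal X)$. Hence the gradient of $z\mapsto r_z^\nu(\ell)$ is bounded by $C$, and that of $z\mapsto r_z^\nu(\ell)-r_z^G(\ell)$ by $C\rho$. Integrating from $y$ to $x$ gives

$$|h_\nu|,\ |h_G|\le C|x-y|,\qquad|h_\nu-h_G|\le C\rho|x-y|.$$

Replacing $\nu$ by $G$ thus changes the integrand of (10) by at most $C\rho|x-y|^2$. The map $\nu\mapsto p_\nu$ is continuous into $C^1(\mathcal X)$, so (F2) gives $\sup_G\mathbb E\rho\to0$.

Finally, $\mathbb E[f(L_A)h_G(A)]=\Delta$. By independence,

$$\mathbb E[J\,h_G(A)h_G(B)]=\Delta^\top\mathbb E[W(\hat G_R)]\Delta.$$

Substituting in (8) proves the lemma. ∎

**Lemma 3 (size).** *Let $\omega$ be the maximum of $|W(\hat G_R)-W(\hat G)|$ over $L,A,B$. Uniformly in $L$, and in the $C^1$ norm in $y$,*

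$$S(y)=\sqrt K\,F(\hat G)^\top W(\hat G)\,\Phi_{\hat G}(y)+O\big(K^{-1/2}+\sqrt K\,\omega\big).$$

*Proof.* Let $u(y)=\sum_{k\in A\cup B}r_y^{\hat G}(L_k)$, which is bounded in $C^1$. The logarithm in (2) is $-\log(1-u/K)$. Since $1-u/K$ is bounded below, this equals $u/K+O(K^{-2})$ in $C^1$. Replacing $W(\hat G_R)$ by $W(\hat G)$ changes $S$ by $O(\sqrt K\omega)$. Up to the stated error, we obtain

$$S(y)=\tfrac12\sqrt K\operatorname*{avg}_{A,B}\ f(L_A)^\top W(\hat G)f(L_B)\,u(y).$$

This is an average over $2m$ distinct indices. Drawing the indices independently instead, and counting repetitions in $u$, changes the average by $O(1/K)$. The new average factorizes as $2F(\hat G)^\top W(\hat G)\Phi_{\hat G}(y)$. ∎

### A.4 Proof of Theorem 1(a)

Take $f$ from Lemma 1. The total variation distance between $\hat G_R$ and $\hat G$ is at most $2m/K$, so $|F(\hat G_R)-F(\hat G)|\le C/K$. By (F3), we can fix $M>0$ such that $\sqrt K\,\mathbb E|F(\hat G_R)|\le M/2$ for all $K>2m$ and all $G\in\mathcal G$. Choose

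$$W(\nu)=\max\Big\{0,\ 1-\frac{\sqrt K\,|F(\nu)|}{M}\Big\}\,I.$$

Then $|W|\le1$ and $\mathbb E[W(\hat G_R)]\succeq I/2$. Once $\varepsilon_K\le c_1^2/4$, Lemmas 1 and 2 give

$$D_G(x,y)\ge\frac{c_1^2}{8\sqrt K}|x-y|^2\qquad\text{for all }G\in\mathcal G\text{ and all }x,y.$$

Moreover, $\omega\le C/\sqrt K$ and $\sqrt K\,|F(\hat G)|\,|W(\hat G)|\le M$. By Lemma 3, $S$ is bounded in $C^1(\mathcal X)$ uniformly in $K$ and $L$.

The term $\min_yS(y;L)$ is continuous in $L$, and subtracting it leaves all losses unchanged. Dividing by a constant independent of $K$ then gives a normalized mechanism. The matching upper bound was proved in A.2. ∎

### A.5 Proof of Theorem 3

Each space $C(\Lambda^m)$ is separable. Choose a sequence of identities that begins with those of Lemma 1 and is dense among the identities of every degree. For every $G\in\mathcal G$, its influence functions span a dense subspace of $N_G$.

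Stack the first $s$ terms into $f$, with $s$ large enough to include those of Lemma 1. Put

$$\Gamma(\nu)=\int\dot f_\nu\dot f_\nu^\top\,d\nu,\qquad W(\nu)=\big(\Gamma(\nu)+I/s\big)^{-1},\qquad Q_s=\Delta^\top W(G)\Delta.$$

**Fixed $s$.** The weight $W$ is continuous and lies between two positive multiples of $I$. Also $\omega=O(1/K)$, because $\Gamma(\nu)$ is the integral of a bounded function against $\nu^{2m-1}$. By Lemma 2 and (F2),

$$2\sqrt K\,D_G(x,y)=Q_s+o(1)|x-y|^2, \tag{11}$$

uniformly in $G,x,y$. By Lemma 1, $Q_s$ is at least a positive constant times $|x-y|^2$. So the mechanism is strictly truthful for large $K$.

In Lemma 3, replace $W(\hat G)\Phi_{\hat G}$ by $W(G)\Phi_G$. By (F2), the fourth moment bound in (F3) and Cauchy–Schwarz, this costs $o(1)$ in $L^2$, uniformly. The second part of (F3) then gives

$$\|S(x)-S(y)\|^2=\Delta^\top W(G)\Gamma(G)W(G)\Delta+o(1)\le Q_s+o(1), \tag{12}$$

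again uniformly.

**Growing $s$.** Let $h=r_x^G-r_y^G$. Completing the square gives

$$Q_s=\|h\|^2-\min_{v\in\mathbb R^s}\Big(\|h-v^\top\dot f_G\|^2+|v|^2/s\Big).$$

The minimum decreases to the squared distance from $h$ to $N_G$. So $Q_s$ increases to $\delta_G(x,y)^2$.

Choose strictly increasing thresholds $K_s$ such that, for $K\ge K_s$, the $s$th mechanism is strictly truthful and the errors in (11) and (12) are at most $1/s$. Use it when $K_s\le K<K_{s+1}$.

Now (11) gives the first limit. Equation (12) gives the uniform bound on the norms, and shows that their upper limit is at most $\delta_G(x,y)$. For $x\ne y$ we have $\delta_G(x,y)>0$, so Theorem 2 and the first limit show that their lower limit is at least $\delta_G(x,y)$. ∎

### A.6 Proof of Theorem 4

In a heuristic profile, the agents know the distribution of reports, after conditioning on any public randomness. If it is not an allowed mixture, the reward is zero.

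Otherwise it determines a list $L$ and has full support in $\mathcal X$. In equilibrium, almost every report maximizes the continuous function $S(\cdot;L)$. This function is therefore constant. Its minimum is zero, so every reward is zero.

In the truthful equilibrium, rewards are nonnegative and every lie is strictly worse than the truth. So the truth earns a strictly positive expected reward. ∎

### A.7 Proof of Theorem 5

**(a)** The variable $Z_t$ in (4) is bounded and symmetric, and has mean zero under every prior in $\mathcal N$. These properties did not use continuity in $L$. We apply the completeness argument of Halmos [1946]. The map

$$v\mapsto\mathbb E_{G_0}\Big[Z_t\prod_kv(L_k)\Big]$$

is a homogeneous polynomial on $L^\infty(G_0)$. It vanishes near $v=1$, since each such $v$ is a multiple of the density of a prior in $\mathcal N$. So it vanishes everywhere.

By polarization, $\mathbb E_{G_0}[Z_t\prod_kv_k(L_k)]=0$ for all bounded $v_1,\dots,v_K$. Hence $Z_t=0$ almost surely. Equation (4) now gives $\mathbb E|S_t|\le C\int_0^t\mathbb E|S_u|\,du$, and Gronwall's inequality gives $S_1=0$ almost surely.

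**(b)** Let $u_0=\log(1+\eta)/\max p$. For $0\le u\le u_0$, the priors $G_u(d\ell)\propto e^{-up(x|\ell)}G_0(d\ell)$ belong to $\mathcal N$. So do the priors defined with $y$ in place of $x$.

Let $\gamma$ be the smaller of the minimum of $D_G(x,y)$ on the first curve and the minimum of $D_G(y,x)$ on the second. We may assume $\gamma\ge0$. Define

$$M(u)=\mathbb E_{G_0}\big[e^{-uKP(x)}\big],\qquad H(u)=\mathbb E_{G_0}\big[(S(x)-S(y))\,e^{-uKP(x)}\big].$$

By (1), $H'(u)=M'(u)\,D_{G_u}(x,y)$. Also $M'<0$ and $|H|\le M$. With $c=u_0\min p$, we have $M(u_0)\le e^{-cK}$. Integrating over $[0,u_0]$ gives

$$H(0)\ge\gamma(1-e^{-cK})-e^{-cK}.$$

Exchanging $x$ and $y$ gives the same lower bound for $-H(0)$. Adding the two bounds yields $\gamma\le1/(e^{cK}-1)$. ∎
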